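# LEARNING AUTOMATA POSSESSING ERGODICITY OF THE MEAN OF FINITE ORDER: ATTAINABLE LIMITS AND OPTIMAL ACCURACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learning automaton is Ergodic in the Mean (EM) when its expected action probabilities are state probabilities of an ergodic Markov chain. The two-action EM schemes of Thathachar and Oommen use one chain state per action, and they all have the same limit, which is far from optimal. We allow the chain to have $m$ states, each labelled by an action, and determine what can then be learned in stationary environments with binary responses. The memory of the automaton itself is not restricted.

The limiting mean must be a rational function of the penalty probabilities of degree at most $m-1$. Conversely, for two actions, every ratio $f/q$ of that degree with $0<f<q$ on the closed unit square is the limit of such a scheme. For two actions and odd $m\ge3$, the infimum of the worst-case excess penalty equals the error of best rational approximation of degree $m-1$ to $|x|$. For all large $m$ it is asymptotic to $8e^{-\pi\sqrt m}$, whereas an automaton which itself has $m$ states loses more than $1/(8m)$. With $O(\log^2(1/\varepsilon))$ chain states, two-action accuracy $\varepsilon$ can be reached in time polynomial in $1/\varepsilon$. For any fixed number $R\ge2$ of actions, the optimum is $\exp\{-(\pi+o(1))\sqrt{2m/(R(R-1))}\}$.

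**Index Terms:** Ergodic Learning Automata, Ergodicity of the Mean, Two-Armed Bandit, Finite Memory, Rational Approximation.

## I. INTRODUCTION

A learning automaton repeatedly selects an action, is rewarded or penalized by a random environment, and tries to favour the action which is penalized least often [3]. It should become accurate, it should forget its initial state, and its designer should be able to calculate how it behaves.

The two traditional families meet these demands differently. A fixed structure automaton, such as that of Tsetlin [4], is a finite Markov chain and can be analysed exactly. Its accuracy, however, is limited by its number of states [5,6]. A variable structure automaton updates real numbers and escapes this limitation, but its moment equations seldom close.

Thathachar and Oommen [1] proposed a middle course: the automaton may have a continuum of states, provided that its *mean* behaves as a finite Markov chain. They characterized the two-action reward-penalty schemes with this property, and later treated several actions [2]. In both papers the chain has one state per action. With two actions, all their schemes select the first action with limiting probability $c_2/(c_1+c_2)$, where $c_i$ is the penalty probability of action $i$. This leaves open how much accuracy ergodicity of the mean really costs. To pose the question we let the size of the chain vary.

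**Definition I:** A scheme is *EM of order $m$* if, for each environment $c\in(0,1)^R$, there is an ergodic Markov chain with at most $m$ states, each labelled by an action, with the following property. For every initial state of the scheme there is an initial distribution of the chain such that, for all $n\ge0$ and all $i$, $E[p_i(n)]$ is the probability that the chain carries the label $a_i$ at time $n$.

**Remark:** The chain and its initial distribution may depend on $c$ in any manner. The scheme does not know $c$. The order measures the size of an exact model of the mean, and not the memory of the scheme.

We show that the limit of a scheme of order $m$ is rational of degree at most $m-1$ (Theorem I). Our main construction gives the two-action converse without wasting a single state (Theorem II). Together these yield the exact optimum for odd orders, and the law $8e^{-\pi\sqrt m}$ (Theorem III). Thus the mean of an automaton can follow a small Markov chain whose accuracy can be matched only by finite automata with vastly more states. We then obtain polynomial convergence time at the price of a constant factor in the order (Theorem IV), and the sharp exponent for $R$ actions (Theorem V).

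The closest work outside [1,2] concerns coins of unknown bias. Mossel and Peres [7] showed that finite automata simulate rational functions of the bias, with degree bounded by the number of states. For finite automata the degree does not in turn bound the number of states needed; Theorem II shows that for the mean it does. Aaronson and Drucker [8] showed that quantum automata escape the Hellman–Cover bound [6], and they too used rationality of the limit. Our automata are classical, and our chains are ordinary stochastic matrices. Root-exponential approximation of $|x|$ was discovered by Newman [9], and its exact asymptotics are due to Stahl [10].

Section II gives the necessary condition and Section III the construction. Sections IV, V and VI treat optimal accuracy, convergence time and the multi-action case.

### I.1 Fundamentals

The actions are $a_1,\dots,a_R$. At time $n$ an action is drawn according to a probability vector $p(n)$. If it is $a_i$, the response $b(n)$ is $1$ (a penalty) with probability $c_i$ and is $0$ otherwise, independently of the past.

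A *scheme* consists of a set of states, a probability vector for each state, and a time-invariant rule, possibly randomized, which gives the next state from the present state, action and response. We write $\mathcal F_n$ for the history before the selection at time $n$. A chain is *ergodic* if the powers of its matrix converge to a matrix with identical rows.

For an EM scheme, $E[p(n)]$ has a limit $p^*(c)$ which does not depend on the initial state. The *loss*, or limiting excess penalty, is
$$\ell(c)=\sum_i c_i\,p_i^*(c)-\min_i c_i .$$
Let $W_R(m)$ be the infimum of $\sup_{c\in(0,1)^R}\ell(c)$ over all $R$-action schemes which are EM of order $m$. For two actions we put $\Delta=c_2-c_1$.

### I.2 Two Known Families

The schemes of [1] have order 2 and worst-case loss $3-2\sqrt2\approx0.172$.

An ergodic fixed structure automaton with $m\ge2$ states and deterministic output is EM of order $m$. With two actions it obeys
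$$\sup_c\ell(c)>\frac1{8m}. \tag{1}$$
This is the argument of Cover and Hellman [5,6], which we recall. Compare the environment $((1-h)/2,(1+h)/2)$ with its mirror image. Each transition probability changes by a factor at most $\Gamma=(1+h)/(1-h)$. By the Markov chain tree formula, the stationary probabilities are proportional to sums of products of $m-1$ transition probabilities. Hence the odds $p_1^*/p_2^*$ change by a factor at most $\Gamma^{2(m-1)}$. In one of the two environments the worse action therefore has probability at least $1/(1+\Gamma^{m-1})$. Taking $h=1/(2m-1)$ gives $\Gamma^{m-1}<e$, and (1) follows.

### I.3 Facts from Approximation Theory

A rational function has *degree at most $k$* if its numerator and denominator both have total degree at most $k$. Let $\mathcal E_k$ be the least uniform error on $[-1,1]$ in approximating $|x|$ by a real rational function of degree at most $k$. On $[-a,a]$ the least error is $a\mathcal E_k$.

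**(A1)** (Stahl [10].) $e^{\pi\sqrt k}\,\mathcal E_k\to8$ as $k\to\infty$.

**(A2)** (Alternation; see [12, Ch. 24].) A continuous real function on a compact interval has a best rational approximation of degree at most $\nu$. If this is nonzero and has degree $d$ in lowest terms, its error attains its maximum modulus with alternating signs at $\nu+d+2$ or more points.

**(A3)** (Bernstein's growth inequality, applied to one variable at a time.) Given a real box $B\subset\mathbb R^d$ with interior and a bounded set $B'\subset\mathbb C^d$, there is $C$ such that $\sup_{B'}|g|\le C^m\sup_B|g|$ for all $m$ and all polynomials $g$ of degree at most $m$.

## II. A NECESSARY CONDITION ON THE LIMIT

The chain in Definition I need not depend on $c$ in any regular way, so we work directly with the sequence of means.

**Theorem I**

If an $R$-action scheme is EM of order $m$, there are real polynomials $q\not\equiv0$ and $f_1,\dots,f_R$ of degree at most $m-1$ such that
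$$q(c)\,p_i^*(c)=f_i(c)\qquad\text{for all } c\in(0,1)^R \text{ and all } i .$$

**Proof:** Fix an initial state and put $u(n)=E[p(n)]$. Summing over histories shows that $u(n)$ is a vector of polynomials in $c$ of degree at most $n$. Each round contributes a factor $c_i$ or $1-c_i$. Summing out one round at a time gives, for complex $c$,
$$|u_i(n)|\le(1+2\|c\|_\infty)^n. \tag{2}$$

Let $S$ be the shift, $(Su)(n)=u(n+1)$. For $c\in(0,1)^R$, the Cayley–Hamilton theorem shows that $u,Su,\dots,S^mu$ are linearly dependent. All maximal minors of the matrix with these columns vanish on the open cube, and hence identically. So the sequences are dependent over the field $\mathbb R(c)$. Let
$$\chi(z)=z^r+A_1(c)z^{r-1}+\dots+A_r(c),\qquad 1\le r\le m,$$
be the monic polynomial of least degree over this field with $\chi(S)u=0$. For complex $c$ outside a proper algebraic set, the $A_j(c)$ are defined and $u,\dots,S^{r-1}u$ remain independent. Call such $c$ generic. For generic $c$, $\chi$ is the minimal polynomial of the numerical sequence $u$.

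Let $c$ be generic and write $\chi(z)=(z-\lambda)\chi_1(z)$ for a root $\lambda$. Then $\chi_1(S)u$ is a nonzero geometric sequence with ratio $\lambda$, so (2) gives $|\lambda|\le1+2\|c\|_\infty$. Consequently
$$|A_j(c)|\le\binom rj(1+2\|c\|_\infty)^j$$
for all generic $c$. By Riemann's extension theorem and Liouville's theorem, $A_j$ is a polynomial of degree at most $j$.

The components of $u(n)$ sum to 1, so $\chi(1)=0$. Write $\chi(z)=(z-1)\psi(z)$. The coefficient of $z^{r-1-j}$ in $\psi$ is $1+A_1+\dots+A_j$, which has degree at most $j$. The sequence $\psi(S)u$ is constant in $n$. Its value at $n=0$ is a vector $f(c)$ of polynomials of degree at most $r-1$. Letting $n\to\infty$ gives $q\,p^*=f$, where $q=\psi(1)$.

Finally, take a generic $c$ in the cube. Then $\chi$ divides the characteristic polynomial of an ergodic chain, for which 1 is a simple root. Hence $q(c)\ne0$. ∎

## III. TWO-ACTION SCHEMES WITH A PRESCRIBED LIMIT

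In this section $R=2$, and $p(n)$ stands for $p_1(n)$.

**Theorem II**

Let $f,q$ be real polynomials in $(c_1,c_2)$ of degree at most $k$, where $k\ge1$. Suppose that on $[0,1]^2$
$$q\ge q_0>0,\qquad 3\eta\le f/q\le1-3\eta,\qquad \eta>0 .$$
There is $\gamma>0$, depending only on $k$, $\eta$ and a bound on the coefficients, such that for every $0<\theta\le\gamma q_0^3$ there is a scheme with these properties.

(i) It is EM of order $k+1$, and $p_1^*=f/q$. Its chain contains both labels and has only positive transition probabilities.

(ii) From every initial state, $|E[p(n)]-f/q|\le(1-\eta\theta q_0)^n$.

(iii) $\limsup_n E[(p(n)-f/q)^2]=O(\theta)$ as $\theta\to0$ with $f,q$ fixed.

The plan is to make $u(n)=E[p(n)]$ obey exactly
$$u(n+k)=u(n+k-1)+\theta\,[\,f(c)-q(c)u(n)\,]. \tag{3}$$
The delay leaves just $k$ rounds in which to estimate $f(c)$ and $q(c)$ without bias. Such estimates must in general take negative values, and an unlucky sequence of responses could then drive $p(n)$ out of $[0,1]$. We prevent this on every sample path by adding terms of conditional mean zero. We then exhibit a chain which generates (3).

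Until the proof of (iii), constants in $O(\cdot)$ depend only on $k$, $\eta$ and the coefficient bound.

### III.1 The Estimators

The scheme keeps a vector $x(n)\in[0,1]^2$. If $a_i$ is selected, it sets
$$x_i(n+1)=x_i(n)+\frac{\eta}{p_i(n)}\,\big(b(n)-x_i(n)\big)$$
and leaves the other component unchanged. Define the *probe*
$$\xi(n)=x(n)+\eta^{-1}\big(x(n+1)-x(n)\big),$$
which is the usual doubly robust estimate of $c$ [13]. As long as $p(n)\in[\eta,1-\eta]$, the following hold:

- $x(n)$ stays in the square, and $|\xi_i(n)|\le1+1/\eta$.
- $E[\xi(n)\mid\mathcal F_n]=c$.
- By telescoping, the average of any $L$ consecutive probes lies within $1/(\eta L)$ of the square in each coordinate.

Fix $L\ge k$. Let $\bar\xi_n$ be the average of the probes $\xi(n+s)$ over the window $s\in\{k-L,\dots,k-1\}$.

**Lemma I**

Let $g$ be $f$ or $q$. There are time-invariant functions $\hat g_n$ and $G_n$ of the probes, both of size $O(L)$, such that $\hat g_n$, $G_n$ and $G_{n+1}$ involve only this window, and

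(a) $E[\hat g_n\mid\mathcal F_n]=g(c)$;

(b) $\hat g_n=g(\bar\xi_n)+O(1/L)+G_{n+1}-G_n$ on every sample path.

**Proof:** Let $\Phi$ be the polar form of $g$. It is a symmetric function of $k$ points, affine in each, with $\Phi(x,\dots,x)=g(x)$. For a $k$-element subset $I$ of the window put
$$\Phi_n(I)=\Phi\big(\xi(n+s):s\in I\big).$$

Suppose $I$ has $r\ge1$ negative elements. Form $I^*$ by keeping these and replacing the other elements by $0,\dots,k-r-1$. Conditioning successively replaces each probe with a non-negative offset by $c$. Therefore
$$E[\Phi_n(I)-\Phi_n(I^*)\mid\mathcal F_n]=0. \tag{4}$$

Starting from $I_0=I$, put $I_{j+1}=I_j^*+1$ for as long as $I_j$ has a negative element. These sets stay in the window, since $\max I_j^*\le k-2$. Their least element rises by one at each step. After $J\le L$ steps we thus reach $I_J=\{0,\dots,k-1\}$. Define
$$\hat g_n^I=\Phi_n(I_J)+\sum_{j<J}\big[\Phi_n(I_j)-\Phi_n(I_j^*)\big],\qquad G_n^I=\sum_{j<J}\Phi_n(I_j^*).$$
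The first term of $\hat g^I_n$ has conditional mean $g(c)$, and by (4) the others have conditional mean zero. Since $\Phi_n(I_{j+1})=\Phi_{n+1}(I_j^*)$, regrouping gives
$$\hat g_n^I=\Phi_n(I)+G_{n+1}^I-G_n^I .$$

Let $\hat g_n$ and $G_n$ be the averages over all $I$. Now $g(\bar\xi_n)$ is the average of $\Phi$ over all ordered $k$-tuples from the window, and a fraction at most $k^2/L$ of these contain a repetition. So the average of $\Phi_n(I)$ is $g(\bar\xi_n)+O(1/L)$. ∎

**Remark:** The average of $\Phi_n(I)$ is a U-statistic [14]. The correction terms were suggested by Kallenberg's theorem [15] that a stationary sequence is exchangeable if its future terms are conditionally identically distributed. We do not use that theorem.

### III.2 The Updating Scheme

The action probability is updated by
$$p(n+k)=p(n+k-1)+\theta\,\big[\hat f_n-\hat q_n\,p(n)\big],\qquad n\ge1-k. \tag{5}$$
The right side is known after the response at time $n+k-1$.

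A *starting state* has a constant past: $x(n)=x(0)\in[0,1]^2$ and $p(n)=p(0)\in[2\eta,1-2\eta]$ for $n\le0$. The state of the scheme consists of the last $L$ values of $x$ and the last $k$ values of $p$. The state set consists of all states reachable from starting states.

On the square, $f-2\eta q\ge\eta q_0$ and $f-(1-2\eta)q\le-\eta q_0$. By Lemma I(b) we can choose $L=O(1/q_0)$ so that
$$\hat f_n-2\eta\,\hat q_n\ge\tfrac12\eta q_0+H_{n+1}-H_n, \tag{6}$$
$$\hat f_n-(1-2\eta)\hat q_n\le-\tfrac12\eta q_0+H'_{n+1}-H'_n, \tag{7}$$
where $H_n$ and $H'_n$ are the corresponding combinations of the functions $G_n$. Let $C\ge1$, with $C=O(1/q_0)$, bound $|\hat f_n|+|\hat q_n|$, $|H_n|$ and $|H'_n|$. For small $\gamma$ we have
$$3C\theta\le\eta,\qquad (k+2)C^2\theta\le\tfrac12\eta q_0. \tag{8}$$

**Lemma II**

For every sequence of actions and responses, and all $n$, we have $p(n)\in[\eta,1-\eta]$ and $|p(n+1)-p(n)|\le C\theta$.

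**Proof:** We show by induction that $p(t)$ lies in $[2\eta-3C\theta,\;1-2\eta+3C\theta]$. Suppose this holds before time $t$. Then all bounds on the probes used so far are valid, and all steps up to time $t$ have size at most $C\theta$.

Suppose $p(t)<2\eta$, and let $t_0<t$ be the last time with $p(t_0)\ge2\eta$. Then $p(t_0+1)\ge2\eta-C\theta$. For $t_0<j<t$, the value $p(j)$ is within $3C\theta$ of $2\eta$. With $n=j-k+1$, the delayed value $p(n)$ is therefore within $(k+2)C\theta$ of $2\eta$. By (5), (6) and (8),
$$p(j+1)-p(j)\ge\theta\,(H_{n+1}-H_n).$$
Summing gives $p(t)\ge p(t_0+1)-2C\theta\ge2\eta-3C\theta$. The upper bound follows in the same way from (7). ∎

The scheme is thus well defined. Take any of its states as the initial state. Lemma I(a) gives (3) for all $n\ge0$, and Lemma II gives
$$u(0)\in[\eta,1-\eta],\qquad |u(j)-u(0)|\le jC\theta. \tag{9}$$

### III.3 The Markov Chain

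We now solve a positive realization problem (see [16]) without enlarging the dimension. Write $p^*=f(c)/q(c)$.

**Lemma III**

If $\gamma$ is small enough, then for each $c$ there is a positive stochastic matrix on labelled states $0,1,\dots,k$ with the following property. Every solution of (3) which satisfies (9) is the probability of the label $a_1$ under some initial distribution. Moreover, every state moves to state 0 with probability at least $\eta\theta q_0$.

**Proof:** For $k=1$, label state 0 by $a_2$ and state 1 by $a_1$. Use the probabilities $\theta f$ for $0\to1$ and $\theta(q-f)$ for $1\to0$. Now let $k\ge2$.

*Step 1: separating the slow mode.* The polynomial $z^k-z^{k-1}+\theta q$ has a real root $\lambda$ with $\theta q\le1-\lambda=O(\theta)$. It factors as $(z-\lambda)\psi(z)$, where
$$\psi(z)=z^{k-1}-(1-\lambda)\big(z^{k-2}+\lambda z^{k-3}+\dots+\lambda^{k-2}\big).$$
Put $v(n)=u(n)-p^*$ and $A=(\psi(S)v)(0)/\psi(\lambda)$. Then
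$$u(n)=p^*+A\lambda^n+w(n),\qquad \psi(S)w=0 .$$
By (9), $A=v(0)+O(C\theta)$. Hence $w(0),\dots,w(k-2)$ are $O(C\theta)$.

*Step 2: encoding the fast modes.* Label states 0 and 1 by $a_2$, and states $2,\dots,k$ by $a_1$. Let $\tau$ be the probability row vector on $\{1,\dots,k\}$ with $\tau_1=\eta/2$ and its other entries equal. Put $\sigma=1-\eta/2$ and $\rho=\frac1{16}\min_j\tau_j$. Define a row vector $\zeta(n)$ with zero sum by
$$\zeta_j(n)=-\rho^{1-j}w(n+j-1)\quad(1\le j<k),\qquad \zeta_k(n)=-\sum_{j<k}\zeta_j(n).$$
Then $\zeta_j(n+1)=\rho\,\zeta_{j+1}(n)$ for $j\le k-2$. Since $\psi(S)w=0$, the entry $\zeta_{k-1}(n+1)$ is a combination of the entries of $\zeta(n)$ with coefficients $O(\theta)$. So $\zeta(n+1)=\zeta(n)Z$, where $Z$ is a linear map on zero-sum vectors. This map does not depend on the solution $u$, and its $\ell^1$ norm is at most $2\rho+O(\theta)$.

*Step 3: the matrix.* Put $\beta=(1-\lambda)p^*/\sigma$ and $\alpha=1-\lambda-\beta$. Since $p^*\le1-3\eta$, we have $\alpha\ge\eta\theta q_0$. Let $e_i$ be the $i$th unit row vector.

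- From state 0, the chain stays with probability $1-\beta$, and moves to $j\ge1$ with probability $\beta\tau_j$.
- From state $i\ge1$, it moves to 0 with probability $\alpha$, and to $1,\dots,k$ according to the row $(1-\alpha)\tau+(e_i-\tau)Z$.

The rows sum to 1. All entries are positive for small $\gamma$, because $\|(e_i-\tau)Z\|_1\le4\rho+O(\theta)$.

*Step 4: verification.* Put $y(n)=(p^*+A\lambda^n)/\sigma$, so that $y(n+1)=(1-\alpha)y(n)+\beta(1-y(n))$. Multiplication by the matrix carries
$$\mu(n)=\big(1-y(n),\;y(n)\tau+\zeta(n)\big)$$
to $\mu(n+1)$. The mass of $\mu(n)$ on the label $a_1$ is $\sigma y(n)-\zeta_1(n)=u(n)$. Finally, $y(0)=(u(0)-w(0))/\sigma$ lies in $[\eta/2,1]$ and $\zeta(0)=O(C\theta)$. Thus $\mu(0)$ is a probability vector for small $\gamma$. ∎

**Proof of Theorem II:** A positive stochastic matrix is ergodic, and (3) identifies the limit as $f/q$. This proves (i). The lower bound on the transitions to state 0 is a Doeblin condition, which gives (ii).

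For (iii), put $d(n)=p(n)-p^*$ and $V(n)=E[d(n)^2]$. All steps are $O(\theta)$, so
$$V(n+k)-V(n+k-1)=2E\big[d(n)\,(p(n+k)-p(n+k-1))\big]+O(\theta^2).$$
By Lemma I(a), the right side is $-2\theta qV(n)+O(\theta^2)$, which equals $-2\theta qV(n+k-1)+O(\theta^2)$. Hence $\limsup V(n)=O(\theta)$. ∎

**Corollary I**

Let $f/q$ be non-constant and in lowest terms, with $0<f<q$ on $[0,1]^2$. It is the limit $p_1^*$ of a two-action EM scheme of order $m$ if and only if $m\ge1+\max(\deg f,\deg q)$.

**Proof:** Sufficiency is Theorem II. Necessity follows from Theorem I, since any other representation of $f/q$ multiplies $f$ and $q$ by a common polynomial. ∎

**Remarks:**

(1) The limit $c_2/(c_1+c_2)$ found in [1] has degree one, as Theorem I requires of a chain with two states.

(2) For $0<s\le1$ consider
$$p_1^*=\frac{s^2+\Delta^2+s\Delta}{2(s^2+\Delta^2)}. \tag{10}$$
This limit has order 3 for every $s$. Its odds pass from $1/3$ to $3$ as $\Delta$ passes from $-s$ to $s$. By the argument of Section I.2, a fixed structure automaton with this limit needs $\Omega(1/s)$ states.

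## IV. THE OPTIMAL TWO-ACTION ACCURACY

We first put the best approximation to $|x|$ in the form of a probability. The structure used here is classical [10,11], and we include the short derivation.

**Lemma IV**

For each $\nu\ge1$ there is a polynomial $\Pi(x)=\prod_{j=1}^d(x+t_j)^2$, with $d\le\nu$ and $0<t_j<1$, such that
$$\frac{x\,\Pi(-x)}{\Pi(x)+\Pi(-x)}\le\mathcal E_{2\nu}\qquad(0\le x\le1).$$

**Proof:** Write an approximation to $|x|$ with a positive denominator, and average its numerator and its denominator over $\pm x$. This makes it even and does not increase the error. Hence $\mathcal E=\mathcal E_{2\nu}>0$ is also the least error in approximating $\sqrt y$ on $[0,1]$ with degree at most $\nu$.

Let $P/Q$ be the best such approximation. Take it in lowest terms, of degree $d$, with $Q>0$ on $[0,1]$. Put $T(x)=xQ(x^2)-P(x^2)$. By (A2), the error $T(x)/Q(x^2)$ takes the values $\pm\mathcal E$ alternately at $2d+2$ points of $[0,1]$.

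So $T$ has degree exactly $2d+1$, and all its zeros are positive. Its coefficients therefore alternate in sign. Since $T'(0)=Q(0)>0$, the error at 0 is negative.

Each of the polynomials $T(x)\pm\mathcal EQ(x^2)$ has degree $2d+1$. Each vanishes at $d+1$ of the alternation points, at least doubly at the interior ones. So each of these two sets of points contains an endpoint. The set with positive error cannot contain 0, and so it contains 1. The other set then consists of 0 and $d$ interior points $t_j$. For some constant $A\neq0$ we obtain
$$T(x)+\mathcal EQ(x^2)=A\,x\,\Pi(-x).$$
Taking odd parts gives $2Q(x^2)=A(\Pi(x)+\Pi(-x))$. Thus
$$\frac{2x\,\Pi(-x)}{\Pi(x)+\Pi(-x)}=\frac{T(x)}{Q(x^2)}+\mathcal E\le2\mathcal E .\qquad∎$$

**Theorem III**

For every odd $m\ge3$,
$$W_2(m)=\mathcal E_{m-1}.$$
As $m\to\infty$ through all integers, $W_2(m)\sim8e^{-\pi\sqrt m}$.

**Proof:** Let $m=2\nu+1$.

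*Upper bound.* Take $\Pi$ from Lemma IV, and for $\delta>0$ apply Theorem II with $k=2\nu$ to
$$f=\Pi(\Delta)+\delta,\qquad q=\Pi(\Delta)+\Pi(-\Delta)+2\delta. \tag{11}$$
The sum $\Pi(\Delta)+\Pi(-\Delta)$ has no real zero. As $\delta\to0$, the loss therefore converges uniformly to the expression in Lemma IV at $x=|\Delta|$. Hence $W_2(m)\le\mathcal E_{m-1}$.

*Lower bound.* Suppose a scheme of order $m$ has loss at most $\varepsilon$ in every environment. Consider the segments
$$c(x)=\big(\tfrac12+h-\tfrac x2,\;\tfrac12+h+\tfrac x2\big),\qquad |x|<a=1-2h .$$
The polynomial $q$ of Theorem I vanishes identically on at most finitely many of them. Choose any other one, with $h>0$ small.

Apart from finitely many points, $p_1^*-p_2^*$ agrees on this segment with a rational function $N(x)/D(x)$ of degree at most $2\nu$. This function is bounded, so we may take $D>0$ on $[-a,a]$. The loss is $(|x|-xN/D)/2$, and therefore
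$$0\le|x|D(x)-xN(x)\le2\varepsilon D(x)\qquad(|x|\le a).$$
Adding the same inequality at $-x$ shows that
$$\varepsilon+\frac{x\,(N(x)-N(-x))}{D(x)+D(-x)}$$
is within $\varepsilon$ of $|x|$. The odd polynomial $N(x)-N(-x)$ has degree at most $2\nu-1$, so this approximation has degree at most $2\nu$. Thus $\varepsilon\ge a\,\mathcal E_{2\nu}$, and we let $h\to0$.

For even $m\ge4$, monotonicity gives $\mathcal E_m\le W_2(m)\le\mathcal E_{m-2}$. The asymptotic formula follows from (A1). ∎

**Remarks:**

(1) The values of $\mathcal E_k$ computed in [11] give the following comparison. The last row is the lower bound (1) on the size of a fixed structure automaton with the same worst-case loss.

| Order $m$ | 5 | 11 | 21 | 41 |
|---|---|---|---|---|
| $W_2(m)$ | $8.50\times10^{-3}$ | $2.69\times10^{-4}$ | $4.88\times10^{-6}$ | $1.56\times10^{-8}$ |
| States needed, at least | 15 | 460 | $2.5\times10^4$ | $7.9\times10^6$ |

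(2) By Theorem II(iii), accuracy of the mean need not be bought with variance. The limiting variance of the schemes (11) can be made arbitrarily small by reducing $\theta$.

## V. THE RATE OF CONVERGENCE

The schemes (11) may be very slow, because their denominators can be very small. We obtain faster schemes by combining several copies of (10).

Take finitely many EM schemes $A_e$, each with a designated starting state. A *supervisor* runs one of them at a time. After each selection made by $A_e$, it interrupts the run with a fixed probability $\kappa_e>0$. It then starts some $A_{e'}$, where the law of $e'$ depends only on $e$ and on the action just selected.

**Lemma V**

Apply the same supervisor to the chains of the $A_e$, with labels in place of actions. If the resulting chain is ergodic in every environment, the combined scheme is EM, of order at most the sum of the orders.

**Proof:** Condition on the time of the first interruption and on the action selected then. This expresses the combined mean at time $n$ through the means of the $A_e$ and through combined means at earlier times from starting states. The label probabilities of the combined chain satisfy the same equations. The two agree by induction on $n$. ∎

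The last action of a run from the starting state has law
$$\tilde p=\kappa\sum_{t\ge0}(1-\kappa)^tE[p(t)].$$
For a scheme from Theorem II, part (ii) gives
$$|\tilde p_1-p_1^*|\le\kappa/(\eta\theta q_0). \tag{12}$$

**Theorem IV**

There is an absolute constant $A$ with the following property. For each $0<\varepsilon\le1/2$ there is a two-action EM scheme of order at most $A\log^2(1/\varepsilon)$ such that
$$\sum_i c_iE[p_i(n)]-\min_ic_i\le\varepsilon$$
for every environment, every initial state and every $n\ge\varepsilon^{-A}$.

**Proof:** It suffices to obtain the bound $3\varepsilon$. Put $J=\lceil\log_2(1/\varepsilon)\rceil$, and consider the scales $s=1,\frac12,\dots,2^{1-J}$. For each scale take the order 3 scheme with limit (10), using $\eta=1/12$, $q_0=\varepsilon^2$ and $\theta=\gamma\varepsilon^6$. Put $\kappa=\eta\theta q_0/100$.

By (12), a run at any scale ends with the worse action with probability at most $0.51$. If $|\Delta|\ge\varepsilon$, some scale satisfies $s/2\le|\Delta|\le s$. A run at that scale ends with the better action with probability at least $0.69$.

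We use a test by consecutive successes, in the spirit of Robbins [17]. Choose $N=O(\log(1/\varepsilon))$ with $J(51/69)^N\le\varepsilon$. A *trial* picks a scale and a candidate action uniformly at random, and makes up to $N$ runs at that scale. It fails as soon as a run ends with the other action, and a new trial then begins. If all $N$ runs end with the candidate, the scheme *rests*: it keeps selecting the candidate until interrupted, with probability $\kappa'$ per step, and then begins a new trial.

This is a supervised combination of $2JN$ schemes of order 3 and two of order 1. In its chain, a resting state has a self-loop and is reachable from every state. The chain is therefore ergodic, and Lemma V gives order $6JN+2$.

A trial succeeds with probability at least $2^{-N}$. From any state, the expected time until rest is thus at most $T=(2^N+1)N/\kappa$, which is $\varepsilon^{-O(1)}$. Put $\kappa'=\varepsilon/T$.

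If $|\Delta|\ge\varepsilon$, a successful trial has the wrong candidate with probability at most $J(51/69)^N\le\varepsilon$. If $|\Delta|<\varepsilon$, either candidate has excess penalty below $\varepsilon$. Call the period from the end of one rest to the end of the next a *cycle*. Its expected total excess penalty is at most $T+\varepsilon/\kappa'=2\varepsilon/\kappa'$.

All cycles have the same law, and one begins at any given time with probability at most $\kappa'$. Summing over starting times, cycles contribute at most $2\varepsilon$ to the expected excess penalty at time $n$. The probability that no cycle has begun by time $n$ is at most $(T+1/\kappa')/n$. This is at most $\varepsilon$ for $n\ge2T/\varepsilon^2$. ∎

**Remark:** By Theorem III, the order in Theorem IV is optimal up to a constant factor. We have not optimized the power of $1/\varepsilon$.

## VI. THE MULTI-ACTION CASE

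Put $K=R(R-1)/2$. We show that, to leading order, each pair of actions needs its own share of the chain.

The lower bound uses a localization of (A1). Darrow [18] proves sharper one-variable statements about the poles of near-optimal approximations, and also uses restriction to lines for multivariate Gaussian approximation. We claim no novelty for the approximation-theoretic steps, and prove what we need.

**Lemma VI**

Fix $\rho>0$ and $0<\alpha'<\alpha$. For all large $m$, every real rational function of degree at most $m$ which is within $2e^{-\pi\sqrt{\alpha m}}$ of $|x|$ on $[-\rho,\rho]$ has at least $\alpha'm$ poles in $|z|<\rho$, counted with multiplicity.

**Proof:** After rescaling, $r=N/D$ in lowest terms is within $\varepsilon_m=(2/\rho)e^{-\pi\sqrt{\alpha m}}\le1$ of $|x|$ on $[-1,1]$. Normalize $\max_{[-1,1]}|D|=1$. Below, $C$ denotes absolute constants. By (A3), $|N|\le C^m$ on the unit disc.

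Write $D=A\prod(z-z_j)$ and put $D^*(t)=|A|\prod(t-|z_j|)$. Then $|D^*(-1)|\ge1$. By (A3) there is $t\in[1/2,1]$ with $|D^*(t)|\ge C^{-m}$. Since $|D(z)|\ge|D^*(|z|)|$, we have $|r|\le C^m$ on the circle $|z|=t$.

Let $r_1$ be the sum of the principal parts at the $\nu$ poles inside this circle. There, $r-r_1$ is the Cauchy integral of $r$, so its $j$th Taylor coefficient is at most $C^m2^j$ in modulus.

Fix $0<\delta<\alpha-\alpha'$, and truncate the Taylor series at degree $d=\lceil\delta m\rceil$. On a sufficiently small fixed interval $[-b,b]$, the truncation error is at most $e^{-m}$. Adding $r_1$ gives a real approximation to $|x|$ of degree at most $\nu+d$. Hence $b\,\mathcal E_{\nu+d}\le\varepsilon_m+e^{-m}$. By (A1), $\nu+d\ge(\alpha-o(1))m$, and the lemma follows. ∎

**Theorem V**

For each fixed $R\ge2$, as $m\to\infty$,
$$W_R(m)=\exp\Big\{-(\pi+o(1))\sqrt{m/K}\Big\}.$$

**Proof:** *Upper bound.* For each pair $\{i,j\}$, take a scheme (11) of order $2\nu+1$ acting on that pair. Interrupt runs with probability $\kappa$. If the action just selected is $a_i$, choose $j\ne i$ uniformly and start the scheme for $\{i,j\}$. The combined chain is irreducible and aperiodic, so Lemma V gives order $K(2\nu+1)$.

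By Lemma IV and (12), we can choose $\delta$ and $\kappa$ so that, for every $c$, the last action of a run has a law $\tilde p^{\,ij}$ with expected penalty at most $\min(c_i,c_j)+2\mathcal E_{2\nu}$. An interruption with action $a_i$ occurs at time $t$ with probability $\kappa E[p_i(t)]$. Conditioning on the last interruption before time $n$ and letting $n\to\infty$ gives
$$p^*=\sum_ip_i^*\,\frac1{R-1}\sum_{j\ne i}\tilde p^{\,ij}.$$
Also,
$$\frac1{R-1}\sum_{j\ne i}\min(c_i,c_j)\le c_i-\frac{c_i-\min_lc_l}{R-1}.$$
Taking expected penalties yields $\ell(c)\le2(R-1)\mathcal E_{2\nu}$. Choose the largest $\nu$ with $K(2\nu+1)\le m$ and apply (A1).

*Lower bound.* Suppose that for some $\alpha>1/K$ and infinitely many $m$ there is a scheme of order $m$ with loss at most $e^{-\pi\sqrt{\alpha m}}$ in every environment. Fix $\alpha'\in(1/K,\alpha)$ and a small $\rho\in(0,1/4)$. Below, $m$ is large in terms of $\rho$, and $C$ denotes constants independent of $\rho$ and $m$.

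Take $q$ and $f_i$ from Theorem I, normalized so that $\max_{[0,1]^R}|q|=1$. Where $q\neq0$, the function $M=\sum_ic_if_i/q$ is within $e^{-\pi\sqrt{\alpha m}}$ of $\min_ic_i$.

*Step 1: $q$ is small near every hyperplane $c_i=c_j$.* Use the coordinates $x=c_i-c_j$ and $y$, where $y_1=(c_i+c_j)/2$ and the other entries of $y$ are the remaining $c_l$. Let $Y$ be the box with $y_1\in[1/4,1/3]$ and the other entries in $[2/3,3/4]$. For $y\in Y$ and $|x|\le\rho$ we have $\min_lc_l=y_1-|x|/2$.

Apply Lemma VI to $2(y_1-M)$ as a function of $x$. It shows that $q(\cdot,y)$ either vanishes identically or has at least $\alpha'm$ zeros in $|x|<\rho$. Divide out these zeros, and apply (A3) and the maximum principle on $|x|\le1$. This gives
$$|q(x,y)|\le C^m\rho^{\alpha'm}\qquad(|x|\le\rho,\ y\in Y).$$
Applying (A3) in the variables $y$, we obtain
$$|q(c)|\le C^m\rho^{\alpha'm}\quad\text{for real } c \text{ with } \|c\|_\infty\le2R+1,\ |c_i-c_j|\le\rho. \tag{13}$$

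*Step 2: $q$ has too few zeros for this.* Let $v=(1,2,\dots,R)$. For $c^0$ in the cube, the line $c^0+tv$ meets $c_i=c_j$ at
$$t_{ij}=-(c_i^0-c_j^0)/(i-j)\in[-1,1].$$
These are $K$ distinct linear forms in $c^0$. On some fixed box in the cube they therefore differ pairwise by more than $2b$, with a fixed $b\in(0,1)$. By (A3) this box contains a point $c^0$ with $|q(c^0)|\ge C^{-m}$.

Put $g(t)=q(c^0+tv)$. The $K$ discs of radius $b$ about the points $t_{ij}$ are disjoint. One of them, with centre $t^*$, thus contains at most $m/K$ zeros of $g$. Write $g=g_1g_2$, where $g_1$ is monic and has exactly those zeros. Then $|g_1(0)|\le2^m$, so $|g_2(0)|\ge C^{-m}$.

By Chebyshev's bound for monic polynomials, there is a real $t$ with $|t-t^*|\le\rho/R$ and $|g_1(t)|\ge(\rho/2R)^{m/K}$. Take $\rho\le b/2$. Every zero $z$ of $g_2$ then satisfies $|t-z|\ge b/2$, and so $|z|/|t-z|\le1+4/b$. Hence $|g_2(t)|\ge C^{-m}$, and
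$$|g(t)|\ge C^{-m}\rho^{m/K}.$$
Comparison with (13) gives $\rho^{1/K}\le C\rho^{\alpha'}$. This is false for small $\rho$, since $\alpha'>1/K$. ∎

## VII. CONCLUSIONS

We have determined the cost of requiring the mean of a learning automaton to follow a finite Markov chain. For two actions, and for limits $f/q$ with $0<f<q$ on the closed square, the only restriction is on the degree. The optimal worst-case loss is an error of best rational approximation for odd orders, and it is asymptotic to $8e^{-\pi\sqrt m}$. Loss $\varepsilon$ thus requires a chain of about $\pi^{-2}\log^2(1/\varepsilon)$ states, against $\Omega(1/\varepsilon)$ states for a fixed structure automaton. With $R$ actions, the leading term in the required order is multiplied by $R(R-1)/2$.

Our schemes store real numbers besides the action probabilities, and they are not of the reward-penalty form studied in [1,2]. We do not know whether the exact optimum of Theorem III is compatible with polynomial convergence time. For $R>2$ we have found the exponent, but not the exact optimum.

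## REFERENCES

1. Thathachar, M.A.L., and Oommen, B.J., "Learning Automata Possessing Ergodicity of the Mean: The Two Action Case", Report SCS-TR-24, Carleton University, 1983.
2. Oommen, B.J., and Thathachar, M.A.L., "Multiaction Learning Automata Possessing Ergodicity of the Mean", Information Sciences, Vol. 35, 1985, pp. 183–198.
3. Narendra, K.S., and Thathachar, M.A.L., "Learning Automata: A Survey", IEEE Trans. Syst. Man and Cybern., Vol. SMC-4, 1974, pp. 323–334.
4. Tsetlin, M.L., "On the Behaviour of Finite Automata in Random Media", Automat. Telemekh., Vol. 22, 1961, pp. 1345–1354.
5. Cover, T.M., and Hellman, M.E., "The Two-Armed-Bandit Problem with Time-Invariant Finite Memory", IEEE Trans. Inform. Theory, Vol. 16, 1970, pp. 185–195.
6. Hellman, M.E., and Cover, T.M., "Learning with Finite Memory", Ann. Math. Statist., Vol. 41, 1970, pp. 765–782.
7. Mossel, E., and Peres, Y., "New Coins from Old: Computing with Unknown Bias", Combinatorica, Vol. 25, 2005, pp. 707–724.
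8. Aaronson, S., and Drucker, A., "Advice Coins for Classical and Quantum Computation", arXiv:1101.5355, 2011.
9. Newman, D.J., "Rational Approximation to |x|", Michigan Math. J., Vol. 11, 1964, pp. 11–14.
10. Stahl, H., "Best Uniform Rational Approximation of |x| on [−1,1]", Russian Acad. Sci. Sb. Math., Vol. 76, 1993, pp. 461–487.
11. Varga, R.S., Ruttan, A., and Carpenter, A.J., "Numerical Results on Best Uniform Rational Approximation of |x| on [−1,+1]", Mat. Sb., Vol. 182, 1991, pp. 1523–1541.
12. Trefethen, L.N., "Approximation Theory and Approximation Practice", SIAM, 2013.
13. Dudík, M., Langford, J., and Li, L., "Doubly Robust Policy Evaluation and Learning", Proc. ICML, 2011.
14. Hoeffding, W., "A Class of Statistics with Asymptotically Normal Distribution", Ann. Math. Statist., Vol. 19, 1948, pp. 293–325.
15. Kallenberg, O., "Spreading and Predictable Sampling in Exchangeable Sequences and Processes", Ann. Probab., Vol. 16, 1988, pp. 508–534.
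16. Benvenuti, L., and Farina, L., "A Tutorial on the Positive Realization Problem", IEEE Trans. Automat. Control, Vol. 49, 2004, pp. 651–664.
17. Robbins, H., "A Sequential Decision Problem with a Finite Memory", Proc. Nat. Acad. Sci. USA, Vol. 42, 1956, pp. 920–923.
18. Darrow, D., "Sharp Gaussian Approximation on the Line", arXiv:2612.31705, 2026.
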